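\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\h}{\mathcal H}
\newcommand{\R}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}

\title[Which spectra and which minimax rates occur?]{Kernel regression under an arbitrary design: which spectra and which minimax rates occur?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rates in kernel regression are derived from assumptions on the eigenvalues $\mu_j$ of the covariance operator. For Mat\'ern kernels of non-integer smoothness $\alpha$ on $[0,1]^d$, we determine these eigenvalues for every design distribution, up to constant factors in index and in size: their counting function is a weighted packing number of the design. We also solve the inverse problem. A sequence is the spectrum of some design, in the same sense, if and only if $j^{1+2\alpha/d}(\mu_1\cdots\mu_j)^{1/j}$ is almost decreasing. For $\alpha<1$, in particular for the Laplace kernel, this characterization holds eigenvalue by eigenvalue. As a consequence, with no assumption on the design, spectral regularization is minimax over source conditions up to a factor $o(\log n)$, and this factor is bounded on logarithmic average.
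\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Kernel regression with an irregular spectrum}

Consider least squares regression with a reproducing kernel, the inputs being drawn from a distribution $\nu$, which we call the design. Over a source condition class, the minimax rate is governed by the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of the kernel covariance operator. The classical theory \cite{CDV,BM18} takes them to follow a power law. Blanchard and M\"ucke \cite{BM} objected that this is at odds with a distribution-free approach. They suggested that data with different structure at different scales could produce slowly varying corrections, plateaus separated by gaps, or changes of regime, and they obtained minimax rates under two-sided bounds on $\mu_{2j}/\mu_j$.

Their hypotheses still bear on the spectrum. But the statistician chooses a kernel, nature chooses a design, and the spectrum is a consequence of the two. So fix a standard kernel, for instance one of the rough kernels recommended in \cite{BM}. How is the multiscale structure of $\nu$ turned into eigenvalues? Which irregular sequences really appear as $\nu$ ranges over all distributions?

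\subsection{The spectrum of a fixed kernel}

Suppose the kernel generates the Sobolev space $H^m$ on a cube of $\RR^d$, with $m>d/2$. The estimate $\mu_j\le Cj^{-2m/d}$, valid for every $\nu$, goes back to Birman and Solomyak \cite{BS67,BS80}. It is never of the right order for a singular measure. Sharp orders are known under homogeneity assumptions such as Ahlfors regularity, see \cite{Tri,RT}. For general measures, Kesseb\"ohmer and Niemann \cite{KN} relate the polynomial exponent of decay to the $L^q$-spectrum of $\nu$; an exponent, however, does not see the finer irregularities listed above. In learning theory, recent work compares notions of intrinsic dimension \cite{Tak}, or maximizes the effective dimension over designs \cite{JAT}.

Eigenvalues of Schr\"odinger operators have been counted by means of cubes by Fefferman and Phong \cite{Fef} and by Kerman and Sawyer \cite{KS}. For $d=m=1$ there is Krein's inverse spectral theory of strings \cite{KK}, which is specific to one variable. For general $m>d/2$ we know of no two-sided estimate up to constants that is valid for all measures, and of no description of the set of spectra.

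\subsection{Contributions: the direct and the inverse problem}

We answer both questions when $\alpha=m-d/2$ is not an integer. This covers the usual Mat\'ern kernels, $\alpha=\frac12,\frac32,\frac52$, in all dimensions.
\begin{itemize}
\item Up to constants, the number of eigenvalues above $t$ is the largest number of separated cubes $Q$ with $\nu(Q)\,\mathrm{side}(Q)^{2\alpha}\ge t$. This formula fails for every integer $\alpha$.
\item Every spectrum satisfies $l^{2m/d}(\mu_1\cdots\mu_l)^{1/l}\le C\,j^{2m/d}(\mu_1\cdots\mu_j)^{1/j}$ for $l\ge j$. The Birman--Solomyak bound is the case $j=1$. Up to constants, there is no other restriction.
\item We deduce a geometric formula for the minimax rate of each design, and a guarantee for spectral regularization that needs no hypothesis on the eigenvalues.
\end{itemize}
Several tools are borrowed. The adaptive dyadic partition is that of \cite{BS67}, and the critical scale \eqref{eq:rho} is modelled on \cite{Fef,Shen}. Controlling a function from the locally smallest cubes is in the spirit of the keystone cubes of \cite{FIL}. Our determinant bound is a form of local nondeterminism \cite{Pitt}.

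\section{Setting}

Let $\X=[0,1]^d$. A design is any Borel probability measure $\nu$ on $\X$. We write $|x|$ for the maximum norm. Cubes have sides parallel to the axes and are closed, except for dyadic cubes, which are half-open. The side of $Q$ is $\ell(Q)$, its concentric dilate by $s$ is $sQ$, and $Q(x,\ell)$ has center $x$ and side $\ell$.

(1) Kernel: We assume $k(x,x)\le1$, and that the kernel space $\h$ consists of the restrictions to $\X$ of $H^m(\RR^d)$, with an equivalent norm, for a real $m>d/2$. Put
\[
\alpha=m-\frac d2,\qquad b=\frac{2m}{d},\qquad p=\frac1b<1,\qquad D=\binom{\lfloor m\rfloor+d}{d}.
\]
The Mat\'ern kernel of smoothness $\alpha$ is the main example. The covariance operator is given by $\langle B_\nu f,f\rangle_\h=\int f^2d\nu$. Its eigenvalues, in nonincreasing order and padded with zeros if necessary, form the sequence $\mu(\nu)=(\mu_j)_{j\ge1}$. Note that $\sum_j\mu_j\le1$ and $\mu_1\ge\|1\|_\h^{-2}$.

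(2) Sequences: For a nonincreasing sequence $a$ with $a_1>0$ and $a_j\to0$, let
\[
\F_a(t)=\#\{j:a_j\ge t\},\qquad \N_a(\lam)=\sum_j\frac{a_j}{a_j+\lam},\qquad \bar a_j=(a_1\cdots a_j)^{1/j}.
\]
When $a=\mu(\nu)$ we use the index $\nu$. Two sequences are \emph{equivalent}, $a\simeq a'$, if for some $C$
\[
\F_a(t)\le C\F_{a'}(t/C)\quad\text{and}\quad \F_{a'}(t)\le C\F_a(t/C)\qquad\text{for all }t>0.
\]
This allows a constant factor in the index and in the size of the terms. The relation $a_j\asymp a'_j$, meaning $a_j/C\le a_j'\le Ca_j$ for all $j$, is stronger. We call $a$ \emph{admissible}, with constant $A$, if
\begin{equation}\label{eq:adm}
l^b\,\bar a_l\le A\,j^b\,\bar a_j\qquad\text{for all }l\ge j\ge1 .
\end{equation}

(3) Packing number: $\Pi_\nu(t)$ is the largest number of cubes $Q_i\subset\RR^d$ of side at most $2$ such that the cubes $3Q_i$ have disjoint interiors and
\[
\nu(Q_i)\,\ell(Q_i)^{2\alpha}\ge t\qquad\text{for all }i .
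\]

(4) Model: Fix $r,R,\sigma,M>0$. As in \cite{BM}, $\mathcal M(\nu)$ is the set of laws of $(X,Y)$ with $X\sim\nu$ and $Y=f^*(X)+\eps$, where $f^*=B_\nu^rg$ with $\|g\|_\h\le R$, $\EE[\eps|X]=0$, and $\EE[|\eps|^i|X]\le\frac12i!\,\sigma^2M^{i-2}$ for integers $i\ge2$. The minimax risk for $n$ independent observations is
\[
\R_n(\nu)=\inf_{\hat f}\sup_{\mathcal M(\nu)}\EE\|\hat f-f^*\|^2_{L^2(\nu)}.
\]

(5) Regularization: We consider $\hat f_\lam=g_\lam(\hat B)\,n^{-1}\sum_iY_ik(X_i,\cdot)$, where $\hat B$ is the empirical covariance operator. The quantities $|tg_\lam(t)|$, $|\lam g_\lam(t)|$ and $|1-tg_\lam(t)|(t/\lam)^{r+1/2}$ are assumed bounded for $t,\lam\in(0,1]$. This includes $L^2$-boosting for all $r$, and ridge regression for $r\le\frac12$.

\section{Main results}

\begin{theo}[Spectrum of a design]\label{th:direct}
Let $\alpha\notin\NN$. There is a constant $C$, depending only on the kernel, such that for every design $\nu$ and every $t>0$,
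\[
\Pi_\nu(Ct)\le\F_\nu(t)\le D\,\Pi_\nu(t/C).
\]
For $\alpha\in\NN$ the first inequality remains true, and the second is false whatever constants are put in place of $C$ and $D$.
\end{theo}

Bi-Lipschitz maps do not preserve Sobolev spaces of high order. They nevertheless preserve the spectrum.

\begin{cor}\label{cor:lip}
Consider kernels on $[0,1]^d$ and $[0,1]^{d'}$ with the same $\alpha\notin\NN$. If $\nu'$ is the image of $\nu$ under a bi-Lipschitz embedding of its support into $[0,1]^{d'}$, then $\mu(\nu')\simeq\mu(\nu)$.
\end{cor}

\begin{theo}[Possible spectra]\label{th:inverse}\
\begin{enumerate}
\item[(i)] For every $\alpha>0$ and every design, $\mu(\nu)$ is admissible, with a constant depending only on the kernel. Any sequence equivalent to $\mu(\nu)$ is admissible too.
\item[(ii)] If $\alpha\notin\NN$ and $a$ is admissible, there is a design with $\mu(\nu)\simeq a$.
\item[(iii)] If $\alpha<1$ and $a$ is admissible, there is a design with $\mu_j(\nu)\asymp a_j$.
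\item[(iv)] Let $\alpha>0$ be arbitrary, and let $a$ be positive with $\inf_ja_{2j}/a_j>0$. There is a design with $\mu_j(\nu)\asymp a_j$ if and only if $\sup_{l\ge j}l^ba_l/(j^ba_j)<\infty$.
\end{enumerate}
If $a_1=1$, the constants in (ii) and (iii) depend only on the kernel and on $A$ in \eqref{eq:adm}.
\end{theo}

In the next two theorems, constants may depend on the kernel, on $r,R,\sigma,M$ and on the regularization method, but not on $\nu$ or on sample sizes. Put
\[
\zeta=\frac{2r+1}{2r+1+p},\qquad \gamma=\frac{2r+1}{2r+2}.
\]
The rate of the uniform design is $n^{-\zeta}$.

\begin{theo}[Minimax rates]\label{th:rates}
For every $\alpha>0$, every design and all $N\ge n\ge2$,
\begin{equation}\label{eq:stall}
\R_N(\nu)\le C\Big(\frac{n\log n}{N}\Big)^{\zeta}\,\R_n(\nu).
\end{equation}
If $\alpha\notin\NN$, then
\begin{equation}\label{eq:rate}
\R_n(\nu)\asymp\inf_{t>0}\Big\{t^{2r+1}+\frac{\Pi_\nu(t)}n\Big\}.
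\end{equation}
In this case $\log n$ in \eqref{eq:stall} cannot be replaced by $o(\log n)$. Moreover, if $\eps_1=1$, $n\eps_n$ is nondecreasing and $n^\zeta\eps_n$ is nonincreasing, then $\R_n(\nu)\asymp\eps_n$ for some design.
\end{theo}

\begin{theo}[Upper rate for all designs]\label{th:methods}
Let $\alpha>0$. For any design, let $\lam_n$ solve $\lam^{2r+1}=\N_\nu(\lam)/n$, and put $\Delta_n(\nu)=\lam_n^{2r+1}/\R_n(\nu)$. If $\eta\in(0,1)$ and $\log(8/\eta)\le c\,n^{r/(2r+2)}$, then under any law in $\mathcal M(\nu)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:upper}
\|\hat f_{\lam_n}-f^*\|^2_{L^2(\nu)}\le C\log^2(8/\eta)\,\Delta_n(\nu)\,\R_n(\nu).
\end{equation}
For all $n,N\ge2$,
\begin{equation}\label{eq:Delta}
\Delta_n(\nu)\le C(\log n)^\gamma,\qquad \frac1{\log N}\sum_{n=1}^N\frac{\Delta_n(\nu)}n\le C .
\end{equation}
If $\alpha\notin\NN$, then $\sup_\nu\Delta_n(\nu)\asymp(\log n)^\gamma$.
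\end{theo}

{\bf Remark:} Inequality \eqref{eq:upper} restates the known effective dimension bound \cite{BM18}. What is new is the control of $\Delta_n$. The last assertion is about that bound, and is not a lower bound on the risk of a particular method.

\section{Discussion}

{\bf The three irregularities}. Theorem \ref{th:inverse} decides each of the scenarios put forward in \cite{BM}. By (iv), the order $j^{-b'}(\log j)^{u}(\log\log j)^{v}$ occurs exactly when $b'>b$, or $b'=b$ and $(u,v)\le(0,0)$ lexicographically. Next, if $j^ba_j$ is nonincreasing, then $a$ is admissible with $A=e^b$. Hence a spectrum can switch at will between regimes with exponents at least $b$, including exponential ones.

A plateau, on the other hand, has to be paid for by earlier decay. Suppose $a_{j+1}=\dots=a_l=\tau>0$. Then $\bar a_i=\tau(\bar a_j/\tau)^{j/i}$ for $j\le i\le l$, and $i^b\bar a_i$ is nonincreasing on this range provided that
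\begin{equation}\label{eq:plateau}
l\le p\,j\log(\bar a_j/\tau).
\end{equation}
Conversely, Lemma \ref{lem:seq} shows that admissibility forces $l\le C(1+j\log(\bar a_j/\tau))$. So after a gap of ratio $G$ in a power law, the index can be multiplied by about $\log G$ at no decay, and by no more. In particular, no polynomial upper bound suffices for a sequence to be a spectrum. If $n_{i+1}=n_i^2$ and $a_j=n_{i+1}^{-b'}$ for $n_i<j\le n_{i+1}$, then $a_j\le j^{-b'}$, yet $a$ is not admissible, however large $b'$ is.

{\bf Hypotheses on the eigenvalues}. In \cite{BM}, a lower bound on $\mu_{2j}/\mu_j$ gives the lower rate, and an upper bound gives the key estimate $\N_\nu\le C\F_\nu$. For our kernels, the first hypothesis already implies $\mu_l\le C(j/l)^b\mu_j$ for $l\ge j$, by (iv), and hence this estimate. Without it the estimate can fail, and \eqref{eq:Delta} says that the failures are mild and rare.

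{\bf Limitations}. Our constants depend on $d$ and $\alpha$. For integer $\alpha$ we settle the inverse problem only for the sequences in (iv). With uniform constants, (iii) does not extend to $\alpha>1$, as shown at the end of Section \ref{sec:suff}. The choice of $\lam_n$ uses $r$ and $\N_\nu$; we do not treat its selection from data.

\section{Proofs}

An equivalent norm on $\h$ changes each eigenvalue by a bounded factor, and functions vanishing on $\X$ do not contribute to the nonzero spectrum. Until Section \ref{sec:stat} we may therefore take $\h=H^m(\RR^d)$, with norm $\|\cdot\|$. Constants $c,C$ vary from line to line and do not depend on $\nu$ or $t$.

\subsection{Preliminaries}

Fix a smooth function $\phi$, equal to $1$ on $Q(0,1)$ and supported in the interior of $Q(0,3)$. For $Q=Q(z,\ell)$ put $\phi_Q(x)=\phi((x-z)/\ell)$.

\begin{lem}\label{lem:bump}
If finitely many cubes $Q_i$ have sides $\ell_i\le2$ and the $3Q_i$ have disjoint interiors, then $\|\sum_ic_i\phi_{Q_i}\|^2\le C\sum_ic_i^2\ell_i^{-2\alpha}$. Consequently $\Pi_\nu(Ct)\le\F_\nu(t)$ for every $\alpha>0$.
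\end{lem}

\begin{proof}
For $s=0$ and $s=\lceil m\rceil$, disjointness of the supports gives $\|\sum c_i\phi_{Q_i}\|_{H^s}^2\le C\sum c_i^2\ell_i^{d-2s}$. Interpolation gives the case $s=m$. If $\nu(Q_i)\ell_i^{2\alpha}\ge Ct$ for all $i$, then $f=\sum c_i\phi_{Q_i}$ satisfies $\int f^2d\nu\ge\sum c_i^2\nu(Q_i)\ge t\|f\|^2$, and the min-max principle applies.
\end{proof}

Let $P_Q$ be the orthogonal projection of $L^2(Q,dx)$ onto the polynomials of degree at most $\lfloor m\rfloor$, a space of dimension $D$. By scaling, its norm on $L^\infty(Q)$ does not depend on $Q$. Put
\[
V_Q(f)=\ell(Q)^{-\alpha}\sup_Q|f|,\qquad E_Q(f)=V_Q(f-P_Qf).
\]
Given $K\ge2$, call a family of cubes \emph{sparse} if its sides are at most $K$ and, for each integer $i$, almost every point lies in at most $K$ of the cubes with side in $(2^{-i-1},2^{-i}]$. A \emph{chain} is a sequence of cubes $Q_0\supset\dots\supset Q_n$ with $1/K\le\ell(Q_{i+1})/\ell(Q_i)\le1/2$. In the next two lemmas the constants depend on $K$. The first is a standard fact on local polynomial approximation (compare \cite{Dor}).

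\begin{lem}\label{lem:osc}
For a sparse family $\cQ$, we have $\sum_{Q\in\cQ}E_Q(f)^2\le C\|f\|^2$.
\end{lem}

\begin{proof}
Let $\cQ_i$ consist of the cubes with side in $(2^{-i-1},2^{-i}]$. If the Fourier transform of $g$ is supported in $\{|\xi|\le2^j\}$, then
\[
\sum_{Q\in\cQ_i}\sup_Q|g|^2\le C\,2^{d\max(i,j)}\|g\|_{L^2}^2 .
\]
To see this, subdivide the cubes so that their sides $\ell$ are of order $2^{-\max(i,j)}$, apply the Sobolev inequality $\sup_Q|g|^2\le C\sum_{|\beta|\le d}\ell^{2|\beta|-d}\int_Q|\partial^\beta g|^2$, and sum. (For a multi-index, $|\beta|$ is its order.)

Decompose $f=\sum_{j\ge0}f_j$ into dyadic frequency shells, so that $s_j=2^{jm}\|f_j\|_{L^2}$ satisfies $\sum s_j^2\le C\|f\|^2$. The series converges uniformly. Let $m'=\lfloor m\rfloor+1$. For $j\ge i$ use $E_Q\le CV_Q$. For $j<i$ use Taylor's bound $E_Q(f_j)\le C\ell(Q)^{m'-\alpha}\max_{|\beta|=m'}\sup_Q|\partial^\beta f_j|$. This yields
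\[
\Big(\sum_{Q\in\cQ_i}E_Q(f)^2\Big)^{1/2}\le C\sum_{j\ge i}2^{-\alpha(j-i)}s_j+C\sum_{j<i}2^{-(m'-m)(i-j)}s_j .
\]
Young's convolution inequality concludes the proof.
\end{proof}

The next lemma says that a chain, however long, accounts for at most $D$ large eigenvalues.

\begin{lem}[Chains]\label{lem:chain}
Let $\cQ$ be a finite sparse family such that
\begin{equation}\label{eq:dom}
\int f^2d\nu\le t\sum_{Q\in\cQ}V_Q(f)^2\qquad\text{for all }f\in\h .
\end{equation}
Then $\F_\nu(Ct)\le D\,\#\cQ$. If $\alpha\notin\NN$ and $\cQ$ can be partitioned into $N$ chains, then $\F_\nu(Ct)\le DN$.
\end{lem}

\begin{proof}
On the subspace where $P_Qf=0$ for all $Q\in\cQ$, we have $V_Q=E_Q$, hence $\int f^2d\nu\le Ct\|f\|^2$ by Lemma \ref{lem:osc}. The first claim follows by min-max.

Now let $\alpha\notin\NN$. Take a chain $Q_0\supset\dots\supset Q_n$ with sides $\ell_i$, and a point $z\in Q_n$. Write
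\[
E_i=E_{Q_i}(f),\qquad P_{Q_i}f=\sum_\beta c_{i,\beta}(x-z)^\beta,\qquad y_{i,\beta}=\ell_i^{|\beta|-\alpha}c_{i,\beta}.
\]
On $Q_{i+1}$ the polynomials $P_{Q_i}f$ and $P_{Q_{i+1}}f$ differ by at most $\ell_i^\alpha(E_i+E_{i+1})$. By equivalence of norms on polynomials,
\[
|c_{i,\beta}-c_{i+1,\beta}|\le C\ell_i^{\alpha-|\beta|}(E_i+E_{i+1}).
\]
We sum these increments starting from $i_\beta=n$ if $|\beta|<\alpha$, and from $i_\beta=0$ if $|\beta|>\alpha$. With $\omega=\operatorname{dist}(\alpha,\mathbb Z)>0$, both cases give
\[
|y_{i,\beta}|\le2^{-\omega|i-i_\beta|}|y_{i_\beta,\beta}|+C\sum_j2^{-\omega|i-j|}E_j .
\]
Since $V_{Q_i}(f)\le E_i+\sum_\beta|y_{i,\beta}|$, we arrive at the Hardy inequality
\begin{equation}\label{eq:hardy}
\sum_iV_{Q_i}(f)^2\le C\Big(\sum_iE_i^2+\sum_{|\beta|<\alpha}y_{n,\beta}^2+\sum_{|\beta|>\alpha}y_{0,\beta}^2\Big).
\end{equation}
The last two sums vanish under $D$ continuous linear conditions on $f$. Impose them for each of the $N$ chains and conclude as before.
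\end{proof}

We finally rewrite admissibility in terms of
\[
\Gamma_a(t)=\sum_j\log_+(a_j/t)=\int_t^\infty\F_a(u)\,\frac{du}u .
\]

\begin{lem}\label{lem:seq}
A sequence $a$ is admissible if and only if, for some $A'\ge1$,
\begin{equation}\label{eq:growth}
\F_a(t')\le A'\,(t/t')^p\,\big(1+\Gamma_a(t)\big)\qquad\text{for all }0<t'\le t .
\end{equation}
Each of $A,A'$ can be bounded in terms of the other and of $b$. Admissibility is preserved by $\simeq$.
\end{lem}

\begin{proof}
Assume \eqref{eq:adm}, and put $j=\lfloor1+\Gamma_a(t)\rfloor$ and $l=\F_a(t')$. Then $\bar a_j\le te^{\Gamma_a(t)/j}\le et$. Either $l\le j$, or $t'\le a_l\le\bar a_l\le A(j/l)^bet$. In both cases \eqref{eq:growth} follows.

Assume \eqref{eq:growth}. As $\bar a$ is nonincreasing, it suffices to treat $l\ge2j$ with $a_l>0$. Put $x=\log(\bar a_j/a_j)\ge0$ and $J=A'j(1+x)\ge j$. Since $\Gamma_a(a_j)=jx$, the choice $t=a_j$, $t'=a_i$ gives $\log(a_i/a_j)\le-b\log_+(i/J)$ for $j<i\le l$. Using $l!\ge(l/e)^l$, we get
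\[
\log\frac{\bar a_l}{\bar a_j}\le-\Big(1-\frac jl\Big)x-\frac bl\sum_{i=1}^l\log\frac iJ\le-\frac x2+b\log\big(eA'(1+x)\big)-b\log\frac lj .
\]
The sum of the first two terms on the right is bounded above uniformly in $x$, which proves \eqref{eq:adm}.

If $a\simeq a'$ with constant $C$, then $\Gamma_a(Ct)\le C\Gamma_{a'}(t)$. Thus \eqref{eq:growth} for $a$ at the pair $(t'/C,Ct)$ gives \eqref{eq:growth} for $a'$.
\end{proof}

\subsection{Proof of the packing formula}\label{sec:direct}

Fix $0<t\le4^\alpha$. For $x\in\X$ define the critical scale
\begin{equation}\label{eq:rho}
\rho(x)=\min\{\ell>0:\ \nu(Q(x,\ell))\,\ell^{2\alpha}\ge t\}.
\end{equation}
The minimum exists by right-continuity, and $t^{1/(2\alpha)}\le\rho\le2$. The function $\rho$ is Lipschitz, since $Q(x,\ell)\subset Q(y,\ell+2|x-y|)$.

Fix $s\ge3$; we take $s=3$ except in the proof of Corollary \ref{cor:lip}. Select points successively, $z_i$ being a minimizer of $\rho$ on the compact set
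\[
\{x\in\X:\ |x-z_j|\ge s\rho(x)\text{ for all }j<i\},
\]
until this set is empty. As $\rho$ is bounded below, we obtain finitely many points $z_1,\dots,z_N$. The numbers $\rho_i=\rho(z_i)$ are nondecreasing, and
\begin{gather}
|z_i-z_j|\ge s\max(\rho_i,\rho_j)\quad\text{for }i\ne j,\label{eq:sep}\\
\text{for each $x\in\X$ there is $i$ with $\rho_i\le\rho(x)$ and $|x-z_i|<s\rho(x)$.}\label{eq:cov}
\end{gather}
For \eqref{eq:cov}, take the first $i$ with $|x-z_i|<s\rho(x)$; the point $x$ was a candidate when $z_i$ was selected. By \eqref{eq:sep}, the cubes $Q(z_i,\rho_i)$ show that $N\le\Pi_\nu(t)$.

\begin{proof}[Proof of Theorem \ref{th:direct}]
The lower bound is in Lemma \ref{lem:bump}. Let $\alpha\notin\NN$. Since $\mu_1$ is bounded, it suffices to prove, for $t\le4^\alpha$, that
\begin{equation}\label{eq:FN}
\F_\nu(C_st)\le DN .
\end{equation}
Let $\mathcal T_i$ be the set of dyadic cubes that contain $z_i$ and have side in $[\rho_i,2]$, and let $\mathcal T=\bigcup_i\mathcal T_i$. For $Q\in\mathcal T$ put $Q^*=(2s+1)\overline Q$. The family of all $Q^*$ is sparse. Each $\mathcal T_j$ contains the ancestors, of side at most $2$, of its elements. So $\mathcal T_i\setminus\bigcup_{j<i}\mathcal T_j$ consists of nested cubes of consecutive generations, and the $Q^*$ split into at most $N$ chains.

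The sets $W_Q=\{x\in Q^*\cap\X:\rho(x)>\ell(Q)/2\}$, $Q\in\mathcal T$, cover $\X$. Indeed, given $x$, take the dyadic $\ell$ with $\ell/2<\rho(x)\le\ell$, and the dyadic cube of side $\ell$ containing the point $z_i$ of \eqref{eq:cov}.

Cover $Q^*$ by a bounded number of cubes of side $\ell(Q)/4$. One that contains a point $x\in W_Q$ lies in $Q(x,\ell(Q)/2)$, so by \eqref{eq:rho} its mass is less than $t(\ell(Q)/2)^{-2\alpha}$. Hence $\nu(W_Q)\le Ct\,\ell(Q)^{-2\alpha}$. Thus \eqref{eq:dom} holds for the cubes $Q^*$ with $Ct$ in place of $t$, and Lemma \ref{lem:chain} gives \eqref{eq:FN}.

Now let $\alpha\in\NN$. Given $j\ge1$, put mass $\tau|x^{(l)}|^{-2\alpha}$ at $x^{(l)}=(3^{-l}/2,0,\dots,0)$ for $1\le l\le2j^2$, where $\tau$ normalizes the total mass. If $0$ is not interior to $3Q$, then $|x|\ge\ell(Q)$ on $Q$, so $\nu(Q)\ell(Q)^{2\alpha}\le C\tau$. Therefore $\Pi_\nu(t)\le1$ for $t>C\tau$.

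The function $g(x)=x_1^\alpha\phi(x)$ is smooth. Put $g_i(x)=3^{-i\alpha}g(3^ix)$ for $i\ge1$. Since $\hat g$ is bounded and rapidly decreasing, Plancherel's formula gives $|\langle g_i,g_{i'}\rangle|\le C3^{-(\alpha+d)|i-i'|}$. Also $g_i(x^{(l)})=|x^{(l)}|^\alpha\mathbf 1_{i\le l}$. So $f=\sum c_ig_i$ satisfies
\[
\|f\|^2\le C\sum_ic_i^2,\qquad\int f^2d\nu=\tau\sum_l\Big(\sum_{i\le l}c_i\Big)^2 .
\]
Split the indices into $j$ blocks of length $2j$. On each block, let $c_i$ take one value on the first half and the opposite value on the second. On this $j$-dimensional space, $\int f^2d\nu\ge c\tau j^2\|f\|^2$. Thus $\F_\nu(c\tau j^2)\ge j$, and the upper bound fails as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
Let the embedding $\Psi$ and its inverse be $\Lambda$-Lipschitz, $\Lambda\ge1$, and take $s=6\Lambda^2+1$. Pick $x_i$ in $Q(z_i,\rho_i)\cap\operatorname{supp}\nu$. The cube $Q(\Psi(x_i),\min(2,2\Lambda\rho_i))$ has side at least $\rho_i$ and $\nu'$-mass at least $\nu(Q(z_i,\rho_i))$. By \eqref{eq:sep}, $|\Psi(x_i)-\Psi(x_j)|\ge6\Lambda\max(\rho_i,\rho_j)$. Hence $N\le\Pi_{\nu'}(t)\le\F_{\nu'}(ct)$. Combine this with \eqref{eq:FN}, then exchange $\nu$ and $\nu'$.
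\end{proof}

\subsection{Proof that every spectrum is admissible}

\begin{proof}[Proof of Theorem \ref{th:inverse} (i)]
Let $\cS(t)$ be the finite set of dyadic cubes $Q\subset[0,2)^d$ with $\nu(Q)\ell(Q)^{2\alpha}\ge t$, and put $G(t)=1+\#\cS(t)$. We show that, for $0<t'\le t$,
\begin{equation}\label{eq:three}
\F_\nu(Ct)\le CG(t),\qquad G(t')\le C(t/t')^pG(t),\qquad G(t)\le1+C\Gamma_\nu(ct).
\end{equation}
Together these give \eqref{eq:growth}, and Lemma \ref{lem:seq} then finishes the proof.

The maximal dyadic subcubes of $[0,2)^d$ that are not in $\cS(t)$ form a partition with at most $2^dG(t)$ cells. Their closures are sparse and satisfy \eqref{eq:dom}, so Lemma \ref{lem:chain} gives the first inequality.

Every cube of $\cS(t')\setminus\cS(t)$ lies in one of these cells. Comparing volumes and masses, at most $\min(2^{id},2^{-2\alpha i}t/t')$ of them lie $i$ generations below a given cell. The sum over $i\ge0$ is at most $C(t/t')^{d/(d+2\alpha)}=C(t/t')^p$. This is the second inequality.

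For the third we may assume $t\le4^\alpha$, as $\cS(t)$ is empty otherwise. Take the points $z_i$ of Section \ref{sec:direct}, with $s=3$. Put $\delta_1=6$ and $\delta_i=\min_{j<i}|z_i-z_j|$ for $i\ge2$, so that $\delta_i\ge3\rho_i$.

Let $Q\in\cS(t)$ have side $\ell$. A point $x\in Q\cap\X$ has $\rho(x)\le2\ell$. By \eqref{eq:cov}, $Q\subset Q(z_i,14\ell)$ for some $i$ with $\rho_i\le2\ell$. Such indices form an initial segment, and the $i$-th of these cubes adds a volume of at most $C\ell^d\min(1,\delta_i/\ell)$ to the union of the previous ones. Summing over dyadic $\ell$,
\begin{equation}\label{eq:count}
\#\cS(t)\le C\sum_{i=1}^N\ \sum_{\ell\ge\rho_i/2}\min(1,\delta_i/\ell)\le C\sum_{i=1}^N\log\frac{\delta_i}{\rho_i}.
\end{equation}

Put $Q_i=Q(z_i,\rho_i)$, and define $h_i\in\h$ by $\langle h_i,f\rangle=\nu(Q_i)^{-1/2}\int_{Q_i}f\,d\nu$. The $Q_i$ are disjoint, so $\sum_ih_i\otimes h_i\le B_\nu$ by Cauchy--Schwarz. Hence $\mu_1\cdots\mu_N$ is at least the Gram determinant of the $h_i$. The function $\phi_{Q(z_i,\delta_i/3)}$ equals $1$ on $Q_i$, vanishes on $Q_j$ for $j<i$, and has squared norm at most $C\delta_i^{-2\alpha}$. Testing against it,
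\[
\operatorname{dist}\big(h_i,\operatorname{span}(h_j:j<i)\big)^2\ge c\,\nu(Q_i)\delta_i^{2\alpha}\ge ct\,(\delta_i/\rho_i)^{2\alpha}.
\]
The Gram determinant is the product of these squared distances. Therefore
\[
\Gamma_\nu(ct)\ge\sum_{j=1}^N\log\frac{\mu_j}{ct}\ge2\alpha\sum_{i=1}^N\log\frac{\delta_i}{\rho_i},
\]
which with \eqref{eq:count} completes the proof of \eqref{eq:three}.
\end{proof}

\subsection{Construction of a design with prescribed spectrum}\label{sec:suff}

Let $a$ be admissible, normalized by $a_1=1$. Constants may now depend on $A$. Fix an odd integer $L\ge3$ with $L>m$, and put
\[
q=L^d,\qquad t_k=L^{-2mk},\qquad F_k=\F_a(t_k),\qquad S_k=F_0+\dots+F_k .
\]
Since $1+\Gamma_a(t_k)\le CS_k$ and $\Gamma_a(1)=0$, Lemma \ref{lem:seq} provides $A_1\ge1$ with
\begin{equation}\label{eq:disc}
F_0\le A_1,\qquad F_i\le A_1q^{i-k}S_k\quad\text{for }i\ge k .
\end{equation}
We first replace $(F_k)$ by a sequence that fits exactly into a $q$-ary tree. Define
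\[
N_0=1,\qquad\Sigma_k=N_0+\dots+N_k,\qquad N_{k+1}=\min\big(F_{k+1},\,(q-1)\Sigma_k+1\big).
\]
This sequence is nondecreasing. The point of the next lemma is that the losses caused by the minimum do not accumulate.

\begin{lem}\label{lem:queue}
There are constants $C$ and $h\in\NN$ such that $N_k\le F_k\le\min(CN_k,N_{k+h})$ for all $k$.
\end{lem}

\begin{proof}
Choose $\theta\ge A_1$ so large that $q(2+\log_q(2A_1\theta))\le\theta$. Call $k$ good if $k=0$ or $N_k=F_k$. We show by induction that $S_k\le\theta\Sigma_k$ for good $k$. This holds for $k=0$.

Suppose it holds at a good $k$, and let $k'\le\infty$ be the next good index. For $k<i<k'$ we have $N_i=(q-1)\Sigma_{i-1}+1$. On this range $N_i$ is thus a geometric progression of ratio $q$, with $N_i\ge\frac12q^{i-k}\Sigma_k$. By \eqref{eq:disc},
\begin{equation}\label{eq:lag}
F_i\le2A_1\theta N_i\qquad\text{for }k<i<k' .
\end{equation}
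If $k'=k+1$, the induction step is immediate. If $k+1<k'<\infty$, then also $F_i\le F_{k'}=N_{k'}\le qN_{k'-1}$ on this range, so
\[
\sum_{k<i<k'}F_i\le N_{k'-1}\sum_{j\ge0}\min(q,2A_1\theta q^{-j})\le\theta N_{k'-1}.
\]
Hence $S_{k'}\le\theta\Sigma_{k'}$. The induction is complete, and \eqref{eq:lag} gives $F_k\le2A_1\theta N_k$ for all $k$.

Take $h$ with $q^{h-1}\ge2A_1\theta$. If some $i\in(k,k+h]$ is good, then $N_{k+h}\ge F_i\ge F_k$. Otherwise $N_{k+h}=q^{h-1}N_{k+1}\ge F_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inverse} (ii)--(iv)]
\emph{The tree.} Each node has $q$ slots for children: one central slot and $q-1$ lateral ones. The root is born at time $0$. At time $k+1$ we create $N_{k+1}$ nodes. Of these, $N_k$ fill the central slots of the nodes born at time $k$, and the others fill vacant lateral slots of nodes born at any time up to $k$. This is possible because $q\Sigma_k-(\Sigma_k-1)\ge N_{k+1}$ slots are vacant after time $k$. Once a lateral slot of a node has been used, we exhaust the lateral slots of that node before using those of another.

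\emph{The measure.} With the whole tree fixed, we give each node $v$ a cube $Q_v$ of side $\ell_v$ and a weight $w_v$, in such a way that
\begin{equation}\label{eq:inv}
w_v\ell_v^{2\alpha}=t_k\qquad\text{if $v$ is born at time }k .
\end{equation}
The root gets $\X$ and weight $1$. Given $v$, identify its slots with the $L^d$ equal subcubes of $Q_v$, the central slot being the middle one. A lateral child receives its subcube and the weight imposed by \eqref{eq:inv}. This weight is at most $t_{k+1}(\ell_v/L)^{-2\alpha}=w_v/q$. The central child receives the remaining weight, which lies in $[w_v/q,w_v]$, and the cube concentric with $Q_v$ whose side is imposed by \eqref{eq:inv}. This side lies in $[L^{-m/\alpha}\ell_v,\ell_v/L]$, so the cube fits into its slot.

The weights define a probability measure on the infinite branches. Let $\nu$ be its image under the map sending a branch to the common point of its cubes.

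\emph{Lower bound.} The $N_k$ nodes born at time $k$ have cubes with disjoint interiors. For each of them $\nu(L^{-1}Q_v)(\ell_v/L)^{2\alpha}\ge t_{k+1}$. Thus $\Pi_\nu(t_{k+1})\ge N_k$, and Lemma \ref{lem:bump} gives
\begin{equation}\label{eq:low}
\F_\nu(ct_k)\ge N_k .
\end{equation}

\emph{Upper bound.} Let $\mathcal V_k$ be the set of nodes born by time $k$. Sort the branches by their last node $v$ in $\mathcal V_k$. If $v$ is born at time $k$, the corresponding branches have mass $w_v=t_k\ell_v^{-2\alpha}$. Otherwise they pass through lateral children of $v$ born after time $k$, and their mass is at most $qt_{k+1}(\ell_v/L)^{-2\alpha}=t_k\ell_v^{-2\alpha}$. Therefore
\begin{equation}\label{eq:treedom}
\int f^2d\nu\le t_k\sum_{v\in\mathcal V_k}V_{Q_v}(f)^2 .
\end{equation}
Two of these cubes whose sides differ by a factor less than $3$ have disjoint interiors, so the family is sparse. Following central children partitions $\mathcal V_k$ into $N_k$ chains of concentric cubes, each ending at a node born at time $k$. By Lemma \ref{lem:chain},
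\begin{equation}\label{eq:up}
\F_\nu(Ct_k)\le D\Sigma_k\quad\text{for all }\alpha,\qquad \F_\nu(Ct_k)\le DN_k\quad\text{for }\alpha\notin\NN .
\end{equation}
The $t_k$ form a geometric progression and $\mu_1$ is bounded. So \eqref{eq:low}, \eqref{eq:up} and Lemma \ref{lem:queue} prove (ii).

\emph{The case $\alpha<1$.} We remove the factor $D$. Let $f$ vanish at the centers of the $N_k$ chains, and apply \eqref{eq:hardy} to a chain with $z$ equal to its center. Only $\beta=0$ has $|\beta|<\alpha$, and $|y_{n,0}|\le E_n$ because $f(z)=0$. Also $|y_{0,\beta}|\le CV_{Q_0}(f)$. Hence
\begin{equation}\label{eq:hardy2}
\sum_iV_{Q_i}(f)^2\le C\Big(V_{Q_0}(f)^2+\sum_iE_{Q_i}(f)^2\Big).
\end{equation}
If the chain starts at the root, then $V_{Q_0}(f)\le C\|f\|$. Otherwise it starts at a lateral child of some $v$, and $V_{Q_0}(f)\le L^\alpha V_{Q_v}(f)$. Each $v$ is used in this way fewer than $q$ times.

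By the rule for lateral slots, all such $v$, with at most one exception $v^*$, have every slot filled at time $k$. For these, $f$ vanishes on a regular grid of $L^d$ points of $Q_v$. As $L>m$, this grid determines polynomials of degree $\lfloor m\rfloor$, whence $V_{Q_v}(f)\le CE_{Q_v}(f)$. The chain containing $v^*$ starts at the root or at a lateral child of a proper ancestor of $v^*$, which is not exceptional. So \eqref{eq:hardy2} and Lemma \ref{lem:osc} give $V_{Q_{v^*}}(f)\le C\|f\|$.

Summing \eqref{eq:hardy2} over all chains and using \eqref{eq:treedom} and Lemma \ref{lem:osc}, we obtain $\int f^2d\nu\le Ct_k\|f\|^2$ on a subspace of codimension at most $N_k$. With Lemma \ref{lem:queue} and \eqref{eq:low},
\[
\F_\nu(Ct_k)\le N_k\le\F_a(t_k)\le N_{k+h}\le\F_\nu(ct_{k+h})\qquad\text{for all }k .
\]
This implies $\mu_j\asymp a_j$ and proves (iii).

\emph{Proof of (iv).} If $\inf_j a_{2j}/a_j>0$, then $a_i\le C(j/i)^Ca_j$ for $i\le j$, so $\bar a_j\asymp a_j$. The stated condition is thus admissibility, and it is necessary by (i).

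Conversely, for $a_{j+1}<t\le a_j$ we have $\Gamma_a(t)\le j\log(\bar a_j/a_{j+1})\le C\F_a(t)$. Hence $\Sigma_k\le S_k\le F_k+C\Gamma_a(t_k)\le CF_k$, and the first bound in \eqref{eq:up} already gives $\mu(\nu)\simeq a$. For some integer $C$ we then have $a_{Cj}/C\le\mu_j\le Ca_{\lceil j/C\rceil}$. Both sides are of order $a_j$.
\end{proof}

{\bf Remark:} By \eqref{eq:plateau}, for small $\tau$ the sequence
\begin{equation}\label{eq:example}
a^\tau=(1,\tau,\dots,\tau,0,0,\dots),\qquad\text{with }\lfloor p\log(1/\tau)\rfloor\text{ nonzero terms,}
\end{equation}
is admissible with $A=1$. For $\alpha>1$ it cannot be matched term by term with constants independent of $\tau$. Indeed, min-max on the span of $1$ and $x_i$, for each $i$, gives $\int|x-\bar x|^2d\nu\le C\mu_2$, where $\bar x$ is the mean of $\nu$. So $\int f^2d\nu\le C\mu_2\|f\|^2_{C^1(\X)}$ when $f(\bar x)=0$. As $\h$ embeds compactly in $C^1(\X)$, the ratio $\mu_j/\mu_2$ tends to $0$ uniformly in $\nu$.

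\subsection{Proof of the rates}\label{sec:stat}

We return to the original norm of $\h$. For a sequence $a$, put
\[
\psi_n(a)=\inf_{t>0}\Big\{t^{2r+1}+\frac{\F_a(t)}n\Big\},\qquad \psi^*_n(a)=\inf_{\lam>0}\Big\{\lam^{2r+1}+\frac{\N_a(\lam)}n\Big\}.
\]
Since $\N_a(\lam)=\int_0^\infty\F_a(t)\lam(t+\lam)^{-2}dt$, both change by at most a constant factor under $\simeq$. We omit the argument when $a=\mu(\nu)$, and now set
\[
t_k=2^{-k}\mu_1,\qquad F_k=\F_\nu(t_k),\qquad S_k=F_0+\dots+F_k,\qquad n_k=F_k\,t_k^{-(2r+1)} .
\]
Theorem \ref{th:inverse} (i) and Lemma \ref{lem:seq} give
\begin{equation}\label{eq:key}
\F_\nu(vt_k)\le Cv^{-p}S_k\qquad\text{for }0<v\le1 .
\end{equation}
Given $n$, let $k=k(n)\ge0$ be the least index with $n<n_{k+1}$. As $n_0\le C$ and $n_k\ge2^k$, we have $n_k\le Cn$ and $k\le\log_2n$. Taking $t=t_k$ for the upper bound, and distinguishing $t\le t_{k+1}$ from $t>t_{k+1}$ for the lower one, we find
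\begin{equation}\label{eq:psi}
t_{k+1}^{2r+1}\le\psi_n\le Ct_k^{2r+1},\qquad F_k\le Cn\,t_k^{2r+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:rates}]
We first recall the standard argument showing $\R_n(\nu)\asymp\psi_n$. Let $e_j$ be the eigenfunctions, normalized in $L^2(\nu)$. The marginal is fixed in $\mathcal M(\nu)$, so we may estimate the coefficients with $\mu_j\ge t$ by $n^{-1}\sum_iY_ie_j(X_i)$, and the others by $0$. As $|f^*|\le R$, the risk is at most $R^2t^{2r+1}+(\sigma^2+R^2)\F_\nu(t)/n$.

Conversely, take Gaussian noise with standard deviation $\min(\sigma,M)$, and the targets $\delta J^{-1/2}\sum_{j\le J}\pm e_j$, where $J=F_{k+1}$ and $\delta^2=c\,t_{k+1}^{2r+1}$. For small $c$ these laws belong to $\mathcal M(\nu)$. Changing one sign gives a Kullback divergence of at most $Cn\delta^2/J\le1$ between the $n$-samples, because $n<n_{k+1}$. Assouad's lemma \cite[Theorem 2.12]{Tsy} says that any estimator of the signs then errs, on average, on a fixed positive fraction of them. Hence $\R_n(\nu)\ge c\delta^2\ge c\psi_n$.

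Formula \eqref{eq:rate} now follows from Theorem \ref{th:direct}. By \eqref{eq:key}, \eqref{eq:psi} and $S_k\le(k+1)F_k$,
\[
\psi_N\le C\psi_n\Big(v^{2r+1}+v^{-p}\,\frac{n\log n}N\Big)\qquad\text{for }0<v\le1 .
\]
If $N\ge n\log n$, the choice $v^{2r+1+p}=n\log n/N$ gives \eqref{eq:stall}. Otherwise use $\psi_N\le\psi_n$.

For sharpness take \eqref{eq:example} with $\tau=n^{-1/(2r+1)}$ and $n$ large. Then $\psi_N(a^\tau)\asymp1/n$ for $n\le N\le n\log n$, and Theorem \ref{th:inverse} (ii) realizes $a^\tau$ with constants independent of $n$.

Finally let $(\eps_n)$ be as in the statement, and put $\tau_n=\eps_n^{1/(2r+1)}$. This sequence decreases to $0$, with $\tau_{n+1}\ge\tau_n/2$. Define $a$ by $\F_a(t)=\lfloor n\eps_n\rfloor$ on $(\tau_{n+1},\tau_n]$ and $\F_a(t)=0$ for $t>1$. Then $\eps_n/2\le\psi_n(a)\le2\eps_n$. Since $n\eps_n\tau_n^p=(n^\zeta\eps_n)^{1/\zeta}$ is nonincreasing,
\[
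\F_a(t')\le C(u/t')^p\F_a(u)\qquad\text{for }t'\le u\le1 .
\]
For $u=\min(2t,1)$ we have $\F_a(u)\le1+\Gamma_a(t)/\log2$, so \eqref{eq:growth} holds. Theorem \ref{th:inverse} (ii) provides the design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:methods}]
We use the following result of \cite{BM18}, in the form of \cite[Proposition 5.3]{BM}. If $0<\lam\le1$ and $n\ge64\lam^{-1}\max(\N_\nu(\lam),1)\log^2(8/\eta)$, then with probability at least $1-\eta$,
\[
\|\hat f_\lam-f^*\|_{L^2(\nu)}\le C\log(8/\eta)\,\lam^{1/2}\Big(R\lam^r+\frac R{\sqrt n}+\frac M{n\lam}+\sigma\sqrt{\frac{\N_\nu(\lam)}{n\lam}}\Big),
\]
where $C$ does not depend on $\nu$. From $\N_\nu(\lam)\le1/\lam$ we get $\lam_n\le n^{-1/(2r+2)}$. Then $n\lam_n^{2r+1}=\N_\nu(\lam_n)\ge\mu_1/2\ge c$. So the condition on $n$ holds when $\log(8/\eta)\le c\lam_n^{-r}$, and each term in the bracket is at most $C\lam_n^r$. This is \eqref{eq:upper}. Moreover $\lam_n^{2r+1}\le\psi_n^*\le2\lam_n^{2r+1}$, so $\Delta_n\asymp\psi^*_n/\psi_n$.

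Put $U_k=\N_\nu(t_k)/F_k\ge\frac12$. We claim that
\begin{equation}\label{eq:avg}
\sum_{k<K}U_k\le CK\qquad\text{for all }K\ge1 .
\end{equation}
Let $y_k=S_k/F_k\le k+1$, and fix $h\ge1$. From $S_{k+h}\le S_k+hF_{k+h}$ we get
\[
y_k-y_{k+h}+h\ge y_k(1-F_k/F_{k+h})\ge0 .
\]
By \eqref{eq:key}, $F_{k+h}/F_k\le C2^{ph}y_k$. Distinguishing whether or not this ratio exceeds $2$, we obtain
\[
F_{k+h}/F_k\le2+C2^{ph}(y_k-y_{k+h}+h).
\]
By telescoping, $\sum_{k<K}(y_k-y_{k+h})\le hK$. Hence $\sum_{k<K}F_{k+h}/F_k\le Ch2^{ph}K$. Since $\N_\nu(t_k)\le F_k+\sum_{h\ge1}2^{1-h}F_{k+h}$ and $p<1$, the claim follows.

For $v\ge1$ we have $\N_\nu(vt_k)\le F_k+2\N_\nu(t_k)/v$. Taking $k=k(n)$ and $v=(2U_k)^{1/(2r+2)}$, we deduce from \eqref{eq:psi} that
\[
\Delta_n\le C\big(v^{2r+1}+1+U_k/v\big)\le CU_k^\gamma .
\]
By \eqref{eq:avg}, $U_k\le C(k+1)$, which gives the first bound in \eqref{eq:Delta}.

Next, $\N_\nu(t_k)\ge F_{k+1}/3$, so $n_{k+1}/n_k\le CU_k$. The sum of $1/n$ over those $n$ with $k(n)=k$ is therefore at most $C\log(2+U_k)$. As $\gamma<1$,
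\[
\sum_{n\le N}\frac{\Delta_n}n\le C\sum_{k\le\log_2N}U_k^\gamma\log(2+U_k)\le C\sum_{k\le\log_2N}U_k\le C\log N .
\]

For the last assertion, note that $\Delta_n\ge c$ always, so we may assume $n$ large. With $\tau=n^{-1/(2r+1)}$, the sequence \eqref{eq:example} satisfies $\psi_n(a^\tau)\le C/n$ and
\[
\psi_n^*(a^\tau)\ge\frac1n\inf_{v>0}\Big\{v^{2r+1}+\frac{c\log n}{1+v}\Big\}\ge\frac{c(\log n)^\gamma}n .
\]
Theorem \ref{th:inverse} (ii) yields a design with $\Delta_n(\nu)\ge c(\log n)^\gamma$.
\end{proof}

\end{document}
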